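# OPTIMAL CONVERGENCE RATES FOR A HEAVY PARTICLE WITH FRICTION ON A GRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A material point is released at rest, under unit gravity, on the graph of $\theta\circ\Phi$, where $\Phi$ is a smooth convex function on an infinite-dimensional Hilbert space and $\theta$ is increasing. The initial gap in value and the initial distance to a minimizer are at most one; no uniform smoothness bound is imposed. Given a time $T$, we choose $\theta$ and the friction so as to minimize the worst error after time $T$. We prove that the optimal error has exact order $T^{-2}$ for constant friction, $T^{-3}$ for time-dependent friction and $T^{-4}$ for feedback friction. If the minimal value is known, the optimal error is $\exp(-\Theta(T^{4/3}))$ in all three cases. This last rate is also optimal for constant friction when the minimal value is unknown but the minimum is strong, with unit constant.

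## Introduction

Throughout, $H$ is an infinite-dimensional real Hilbert space. Cabot [5] studied a material point sliding on the graph of a function $\Psi:H\to\mathbf R$ under gravity and viscous friction. Its horizontal position obeys

$$(MPM)\qquad \ddot x+\gamma\dot x+\frac{g+\langle\nabla^2\Psi(x)\dot x,\dot x\rangle}{1+|\nabla\Psi(x)|^2}\,\nabla\Psi(x)=0 .$$

For a smooth convex $\Psi$ with a minimizer, he showed that the excess energy is $o(1/t)$, and that it decays exponentially if the minimum is strong ([5], Ths. 3.1 and 3.4). These are also the rates of the Heavy Ball with Friction system (HBF), in which the fraction is replaced by $g$ (see [2, 4]).

We ask how much better the particle can do. To minimize a convex function $\Phi$, one may take $\Psi=\theta\circ\Phi$ for any increasing $\theta$, and one may vary the friction along the way. For (HBF) the question is empty, because replacing $(\Psi,\gamma)$ by $(c\Psi,\sqrt c\,\gamma)$ merely speeds up the clock (*cf.* [11]). For (MPM) with fixed gravity, a steeper surface is also a taller one, and the particle cannot outrun free fall.

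We normalize the gravity, the initial gap and the initial distance, and we allow $\theta$ and the friction to depend on a horizon $T$. The best worst-case errors after time $T$ are then the following.

| Convex potentials with | Constant friction | Time-dependent friction | Feedback friction |
|---|---|---|---|
| unknown minimal value | $\Theta(T^{-2})$ | $\Theta(T^{-3})$ | $\Theta(T^{-4})$ |
| known minimal value | $e^{-\Theta(T^{4/3})}$ | $e^{-\Theta(T^{4/3})}$ | $e^{-\Theta(T^{4/3})}$ |
| a strong minimum of unknown value | $e^{-\Theta(T^{4/3})}$ | not determined | not determined |

Most of the work lies in the lower bounds. They hold for every smooth $\theta$ with $\theta'>0$, including staircase-like choices for which the surface is not convex and the reaction changes sign.

To our knowledge, no minimax rates were known for (MPM). The closest upper bound is due to Alimisis, Orvieto, Bécigneul and Lucchi [1], who extended the $O(t^{-2})$ estimate of Su, Boyd and Candès [10] to Riemannian manifolds. On the graph of $c\Phi$, an estimate of that type gives an error $O((1+c^2)/(cT^2))$, which is never better than $T^{-2}$. Muehlebach and Jordan [6] obtained continuous-time lower bounds by normalizing time and linearizing at a nondegenerate minimum. Siegel and Wojtowytsch [9] proved that the known rates are essentially sharp for the gradient flow and for the equation of [10]. Those two works concern Euclidean dynamics and do not allow the values of $\Phi$ to be rescaled arbitrarily. Feedback damping for (HBF) is studied in [3].

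Our Lyapunov functions are adapted from [2, 5, 10], and the use of a known minimal value goes back to Polyak [8]. Building a potential in response to the trajectory is the resisting oracle method of Nemirovski and Yudin [7]. We combine it with an angular momentum barrier, which forces the particle to brake or wait at each stage.

Section 1 formulates the problem, and Section 2 collects the basic estimates. Section 3 establishes the polynomial rates (Th. 3.1). Section 4 treats a known minimal value (Th. 4.1) and a strong minimum (Th. 4.4).

## 1. THE MECHANICAL PROBLEM

We call $\Phi:H\to\mathbf R$ *admissible* if

$$(\mathcal H)\quad\begin{cases}\Phi\text{ is convex and }\mathcal C^2,\text{ and }\nabla^2\Phi\text{ is Lipschitz continuous on bounded sets,}\\ \Phi\ge0,\quad\Phi(0)=1,\quad\operatorname{argmin}\Phi\neq\emptyset .\end{cases}$$

We consider three classes of potentials.

- $\mathcal F$ is the set of admissible $\Phi$ having a minimizer $a$ with $|a|\le1$.
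- $\mathcal F_0$ is the set of $\Phi\in\mathcal F$ with $\min\Phi=0$.
- $\mathcal F_s$ is the set of $\Phi\in\mathcal F$ with $\Phi(x)-\Phi(a)\ge|x-a|^2$ for all $x$.

A *profile* is a function $\theta\in\mathcal C^\infty(\mathbf R)$ with $\theta'>0$. A *feedback friction* is a nonnegative function

$$\gamma=\gamma\big(t,x,\dot x,\Phi(x),\nabla\Phi(x),\nabla^2\Phi(x)\big)$$

which is Lipschitz continuous on bounded sets of its arguments, apart from jumps at finitely many prescribed times. It is *time-dependent* if it depends on $t$ only, and *constant* if it is a positive number. A *tuning* is a pair $(\theta,\gamma)$.

Given a tuning and a potential, we solve (MPM) with $\Psi=\theta\circ\Phi$, $g=1$ and $x(0)=\dot x(0)=0$. Put

$$z=\Psi(x),\qquad r=(x,z),\qquad v=|\dot r|,\qquad k=(0,1),\qquad n=(-\nabla\Psi(x),1).$$

The system is equivalent to Newton's law

$$\ddot r+\gamma\dot r=\lambda n-k,\qquad \lambda=\frac{1+\theta'\langle\nabla^2\Phi(x)\dot x,\dot x\rangle+\theta''\dot z^2/\theta'^2}{1+|\nabla\Psi(x)|^2},\tag{1}$$

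where $\theta'$ and $\theta''$ are evaluated at $\Phi(x)$. Note that $\langle n,\dot r\rangle=0$. The height above the bottom and the excess energy are

$$\zeta=z-\theta(\min\Phi),\qquad E=\tfrac12v^2+\zeta .$$

The *error* of a tuning on a class $\mathcal G$ at horizon $T$ is

$$\sup_{\Phi\in\mathcal G}\ \sup_{t\ge T}\ \big(\Phi(x(t))-\min\Phi\big).$$

Its infima over the tunings of each type are denoted by

$$\mathcal E_{\rm feed}(T,\mathcal G)\le\mathcal E_{\rm time}(T,\mathcal G)\le\mathcal E_{\rm const}(T,\mathcal G).$$

The normalization is a choice of units. With gravity $g$, distance bound $d$ and gap bound $\Delta$, one replaces $T$ by $T\sqrt{g/d}$ and multiplies the errors by $\Delta$. The letter $C$ denotes absolute positive constants.

To construct potentials, we fix a smooth even convex function $\chi$ which is constant near $0$ and equals $|s|$ for $|s|\ge1$. For $w>0$, set

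$$M_w(p,q)=\frac{p+q}2+\frac w2\,\chi\Big(\frac{p-q}w\Big).$$

This function is smooth and convex, and its partial derivatives lie in $[0,1]$. Moreover $M_w(p,q)\ge\max(p,q)$, with equality when $|p-q|\ge w$. Applied to two smooth convex functions, it produces a smooth convex function.

## 2. GLOBAL EXISTENCE AND BASIC ESTIMATES

**Proposition 2.1.** *For every tuning and every admissible $\Phi$, the motion exists and is unique on $[0,+\infty[$. It has the following properties.*

(i) *$\dot E=-\gamma v^2$. In particular, $0\le\Phi(x(t))\le1$.*

(ii) *$\dot v\le1-\gamma v$ almost everywhere. Hence, for $s\le t$,*

$$v(t)\le v(s)\,e^{-\int_s^t\gamma}+t-s,\qquad v(t)+\int_0^t\gamma v\le t,\tag{2}$$

*and $v\le1/\gamma$ if the friction is constant.*

(iii) *$\lambda\theta'\ge-C_\theta v^2$, where $C_\theta=\max_{[0,1]}|\theta''|/\theta'$.*

(iv) *If another admissible potential agrees with $\Phi$ to second order at each point of $x([0,t])$, then it generates the same motion on $[0,t]$.*

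*Proof of Proposition 2.1.* A unique local solution exists by the Cauchy-Lipschitz theorem. Multiplying (1) by $\dot r$ gives (i), and (ii) follows because $|\dot z|\le v$. Thus $(x,\dot x)$ is bounded on bounded time intervals. The vector field is Lipschitz continuous on bounded sets, so the solution is global. Assertion (iii) follows from (1) and the convexity of $\Phi$, and (iv) follows from uniqueness. $\square$

If $\Phi$ depends only on the projection of $x$ onto a closed subspace, then $x(t)$ stays in that subspace. When $x(t)$ stays on a line, the signed arc length $s$ along the graph satisfies

$$\ddot s+\gamma\dot s=-\frac{dz}{ds},\qquad\Big|\frac{dz}{ds}\Big|\le1.\tag{3}$$

**Lemma 2.2.** *Let $\theta(s)=cs$ with $c>0$, let $a$ minimize $\Phi$, and put $r_*=(a,c\min\Phi)$.*

(i) *For constant friction, the function*

$$W=\frac\gamma2\Big|r-r_*+\frac{\dot r}\gamma\Big|^2+\frac\zeta\gamma+\frac E{2\gamma}$$

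*is nonincreasing, and for $\sigma>0$,*

$$\sigma E(t+\sigma)\le W(t)\le\gamma|r(t)-r_*|^2+3E(t)/\gamma.\tag{4}$$

(ii) *Suppose that $\gamma=3/\sigma$ for $t\ge t_0$, where $\sigma=t-t_0+3$. Then $\sigma^2\zeta+\frac12|2(r-r_*)+\sigma\dot r|^2$ is nonincreasing for $t\ge t_0$.*

*Proof of Lemma 2.2.* Convexity gives $\lambda\ge0$ and $\langle n,r-r_*\rangle\le0$. By (1),

$$\dot W=\lambda\langle n,r-r_*\rangle-E\le-E.$$

Since $W\geq 0$ and $E$ is nonincreasing, (4) follows. The function in (ii) has derivative $2\sigma\lambda\langle n,r-r_*\rangle\le0$. $\square$

## 3. OPTIMAL RATES IN THE GENERAL CONVEX CASE

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds for every $T\ge12$.*

(a) **Upper bounds:** *linear profiles achieve*

$$\mathcal E_{\rm const}(T,\mathcal F)\le\frac C{T^2},\qquad\mathcal E_{\rm time}(T,\mathcal F)\le\frac C{T^3},\qquad\mathcal E_{\rm feed}(T,\mathcal F)\le\frac C{T^4}.$$

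(b) **Lower bounds without feedback:** $\ \mathcal E_{\rm const}(T,\mathcal F)\ge\dfrac1{CT^2}$ *and* $\mathcal E_{\rm time}(T,\mathcal F)\ge\dfrac1{CT^3}$.

(c) **Lower bound with feedback:** $\ \mathcal E_{\rm feed}(T,\mathcal F)\ge\dfrac1{CT^4}$.

### 3.1. Upper bounds

*Proof of (a).* We take $\theta(s)=cs$, so that $\Phi(x)-\min\Phi=\zeta/c$.

*Constant friction.* Let $\gamma=1$ and $c=T/4$, so that $v\le1$. Let $t_1$ be the first time at which $\zeta\le2$, and put $y=x-a+\dot x$. Before $t_1$ we have $\zeta+\dot\zeta\ge1$, hence

$$\frac d{dt}\frac{|y|^2}2=-\lambda\langle\nabla\Psi(x),y\rangle\le-\lambda(\zeta+\dot\zeta)\le-\lambda .$$

Therefore $|y|\le1$ and $\int_0^t\lambda\le\frac12$ up to time $t_1$. For $t<t_1$, the vertical component of (1) gives

$$1\le\zeta+\dot\zeta=\zeta(0)+\int_0^t\lambda-t\le\frac T4+\frac12-t .$$

Thus $t_1\le T/4$, and at that time $|r-r_*|\le4$ and $E\le3$. By Lemma 2.2 (i), we have $E(t)\le C/T$ and $|r(t)-r_*|\le C$ for $t\ge T/2$. The error is at most $C/T^2$.

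*Time-dependent friction.* Use the same tuning until $t_0=T/2$, and the friction of Lemma 2.2 (ii) afterwards. Then $\zeta(t)\le C/T^2$ for $t\ge T$, and the error is at most $C/T^3$.

*Feedback friction.* Let $c=T^2/32$ and $q=v/2+\dot z$. Take $\gamma=0$ on $[0,3[$, then $\gamma=T^2q_+$ on $[3,T/2[$, and finally the friction of Lemma 2.2 (ii) with $t_0=T/2$. It suffices to show that $|r-r_*|+v\le C$ at time $T/2$.

Put $h=\zeta(0)$ and $t_*=\sqrt{2h}\le T/4$. We first compare the motion with free fall.

**Claim 3.2.** *Without friction, $|r(t)-r_*|^2\le1+(h-t^2/2)^2$ for $0\le t\le t_*$.*

*Proof of Claim 3.2.* For $0\le\sigma\le t$, let

$$p(\sigma)=r(\sigma)-r_*+(t-\sigma)\dot r(\sigma)-\tfrac12(t-\sigma)^2k .$$

Then $\dot p=(t-\sigma)\lambda n$ and $\langle n,p\rangle\le0$. Hence $|p(t)|\le|p(0)|$, and $p(0)=(-a,h-t^2/2)$. $\square$

For the frictionless motion, put $\varphi=\zeta-h+t^2/2$. Then $\ddot\varphi=\lambda\ge0$ and $\varphi(0)=\dot\varphi(0)=0$. By the claim, $0\le\varphi\le1$ on $[0,t_*]$, and convexity yields $\dot\varphi(t)\le1/(t_*-t)$.

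If $t_*\ge4$, put $t_1=t_*-4/t_*\ge3$. On $[3,t_1]$ we have $t(t_*-t)\ge3$, so that $q\le t/2-t+t/3<0$. The frictionless motion is therefore the actual motion up to $t_1$, and the claim gives $|r(t_1)-r_*|\le5$. If $t_*<4$, put $t_1=3$. Then $|r(t_1)-r_*|\le14$, because $h<8$ and $v\le t$. In both cases $3\le t_1\le T/4$.

Since $q_+\le3v/2$, (2) gives $\int_3^{T/2}q_+^2\le3/(4T)$, and hence $\int_3^{T/2}q_+\le1$. From $v=2q-2\dot z$ we deduce

$$\int_{t_1}^{T/2}v\le2+2\zeta(t_1)\le30 .$$

So $|r-r_*|\le44$ on $[t_1,T/2]$, and $v\le10$ somewhere in this interval. As $E$ is nonincreasing, $v(T/2)\le C$. $\square$

### 3.2. Lower bounds without feedback

In the proofs of (b) and (c), we fix a tuning whose error on $\mathcal F$ is at most $\varepsilon\in\,]0,1/100]$, and we bound $\varepsilon$ from below. We write $x_1,x_2$ for two orthonormal coordinates on $H$.

The *reference motion* is the one generated by $M_{1/8}(1-2x_1,0)\in\mathcal F$. It must reach the level $\Phi=1/4$ at some time $T_*\le T$. By Proposition 2.1 (ii),

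$$\theta(1)-\theta(\tfrac14)\le T^2/2,\qquad\text{and}\qquad\theta(1)-\theta(\tfrac14)\le T/\gamma\ \text{ for constant friction.}\tag{5}$$

*Proof of (b).* Without feedback, a fast particle overshoots if the minimum appears unexpectedly. We quantify this at every level.

Let $S=\min(T,1/\gamma)$ in the constant case and $S=T$ in the time-dependent case. Put $Q(h)=\sqrt{8TSh}$. For $[t',t'']\subset[0,2T]$ and any continuous real function $y$,

$$\tfrac12y(t)^2+\int_{t'}^t\gamma y^2\le h\ \text{ on }[t',t'']\quad\Longrightarrow\quad\int_{t'}^{t''}|y|\le Q(h).\tag{6}$$

Indeed, the first term gives the bound $2T\sqrt{2h}$. For constant friction, the second term gives $\sqrt{2Th/\gamma}$ by the Cauchy-Schwarz inequality.

The reference motion crosses the level $m\in[\frac14,1[$ at $x_1=b_m:=(1-m)/2$, at a time $t_m$ and with positive speed. Along this motion, define the *coasting distance*

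$$R(t)=v(t)\mu(t),\qquad\mu(t)=\int_t^{2T}e^{-\int_t^\sigma\gamma}\,d\sigma .$$

**Claim 3.3.** *For $m\in[\frac12,\frac45]$,*

$$R(t_m)\le7\,Q\big(\theta(m+4\varepsilon)-\theta(m)\big),\tag{7}$$

$$\tfrac18\le R(t_m)+Q\big(\theta(m)-\theta(m-2\varepsilon)\big).\tag{8}$$

*Proof of Claim 3.3.* To prove (7), put $h=\theta(m+4\varepsilon)-\theta(m)$ and let $\omega>0$ be small. For the potential $M_\omega(1-2x_1,m)$, the particle reaches the minimizer $b=b_m+\omega/2$ at a time $t'$ with a speed $v'$. It follows the reference motion except on a final arc of length $O(\omega)$, where $\ddot s$ is bounded by (3). Hence $R':=v'\mu(t')\to R(t_m)$ as $\omega\to0$.

Now use the potential

$$\Phi=M_\omega(1-2x_1,m)+\varepsilon\,\beta\Big(\frac{x_1-b}{R'}\Big),\qquad\beta(\xi)=M_{1/2}(0,4\xi-\tfrac12).$$

We have $\beta=0$ on $]-\infty,0]$, $\beta(\frac12)>1$ and $\beta(1)<4$. Thus $\Phi\in\mathcal F$, the motion is unchanged until $t'$, and the error bound forces

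$$x_1(2T)-b\le R'/2 .$$

Let $v_0(t)=v'\exp(-\int_{t'}^t\gamma)$, so that $\int_{t'}^{2T}v_0=R'$. Let $t''$ be the first zero of $\dot s$ in $[t',2T]$, or $2T$ if there is none. On $[t',t'']$, (3) gives $0\le\dot s\le v_0$. Hence $x_1-b\le R'$ and $\zeta\le h$ there.

On this interval, $y=(v_0^2-\dot s^2)^{1/2}$ satisfies $\frac d{dt}\frac{y^2}2+\gamma y^2=\dot z$ and $y(t')=0$. Since $v_0-\dot s\le y$, (6) yields $\int_{t'}^{t''}(v_0-\dot s)\le Q(h)$.

If $t''<2T$, then (6) applies on $[t'',2T]$ to $v_0$, because $v_0(t'')=y(t'')$. It also applies to $\dot s$, because $E(t'')\le h$. Finally, on $[t',t'']$ the arc length exceeds the horizontal displacement by at most $h$. Altogether,

$$x_1(2T)-b\ge R'-3Q(h)-h .$$

By (5), $h\le TS$, so that $2h\le Q(h)$. Hence $R'\le7Q(h)$, and (7) follows as $\omega\to0$.

To prove (8), use

$$\Phi=M_\varepsilon\Big(M_\varepsilon\big(1-2x_1,\ m-\varepsilon-8\varepsilon(x_1-b_m)\big),\ m-3\varepsilon\Big).$$

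This potential is nonincreasing in $x_1$, equals $1-2x_1$ for $x_1\le b_m$, and attains its minimum $m-3\varepsilon$ at $b_m+\frac12\le1$. It exceeds $m-2\varepsilon$ for $x_1<b_m+\frac18$. So the particle travels at least $\frac18$ between $t_m$ and its first passage at the level $m-2\varepsilon$, which occurs by time $T$.

Put $v_0(t)=v(t_m)\exp(-\int_{t_m}^t\gamma)$ and $y=\dot s-v_0$. By (3), we have $0\le y\le\dot s$ and $\frac d{dt}\frac{y^2}2+\gamma y^2\le-\dot z$. Then (6) gives (8). $\square$

Apply (7) at $m$, and both (7) and (8) at $m+2\varepsilon$. For $m\in[\frac12,\frac34]$ this gives

$$(1+R(t_m))^2\le C\,TS\,\big(\theta(m+6\varepsilon)-\theta(m)\big).\tag{9}$$

Let $N=\lfloor1/(24\varepsilon)\rfloor$, $m_j=\frac34-6j\varepsilon$ and $h_j=\theta(m_{j-1})-\theta(m_j)$. By (5) and (9), we have $1/(CT^2)\le h_j\le T^2$ for $0\le j\le N$. For $1\le j\le N$,

$$\int_{m_j}^{m_{j-1}}\frac{\theta'(m)\,dm}{\theta(m+6\varepsilon)-\theta(m)}\ge\int_0^{h_j}\frac{dh}{h_{j-1}+h}\ge\log2+\frac12\log\frac{h_j}{h_{j-1}} .$$

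We sum over $j$ and use (9) together with $|\dot z|\le v$. Along the reference motion, we obtain

$$N\log2-C\log T\le C\,TS\,I,\qquad I:=\int_0^{T_*}\frac{v}{(1+R)^2}\,dt .\tag{10}$$

For constant friction, $\mu\ge S/2$ on $[0,T]$. Hence $(1+R)^2\ge4R\ge2Sv$ and $I\le T/(2S)$. Then (10) gives $1/\varepsilon\le CT^2$.

For time-dependent friction, put $f=\dot v+\gamma v$, which is nonnegative on $[0,T_*]$ by (3). From $\dot\mu=\gamma\mu-1$ we get $\dot R=f\mu-v$, and so

$$\frac d{dt}\,\frac v{1+R}=\frac{f+v^2}{(1+R)^2}-\frac{\gamma v}{1+R} .$$

By (2), it follows that

$$\int_0^{T_*}\frac{v^2}{(1+R)^2}\le v(T_*)+\int_0^{T_*}\gamma v\le T .$$

The Cauchy-Schwarz inequality gives $I\le T$, and (10) gives $1/\varepsilon\le CT^3$. $\square$

### 3.3. Lower bound with feedback

*Proof of (c).* We hide a gentle slope in a second direction, at a level where $\theta$ is not too steep.

Let $K=2T^2$, and let $m$ minimize $\theta(s)-Ks$ on $[\frac14,\frac34]$. Comparing with $s=\frac34$ and using (5), we get $m\ge\frac12$. By minimality,

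$$\theta'(m)\le K,\qquad\theta(m)-\theta(m-2\varepsilon)\le2K\varepsilon .\tag{11}$$

Put $\sigma=8\varepsilon$ and $b=(1-m)/(1+\sigma^2)$. For $0<\omega\le\varepsilon$, define

$$F=M_{\omega/2}\big(1-x_1,\ 1-b-\tfrac\omega2\big)-\sigma x_2,\qquad\Phi=M_\varepsilon(F,\ m-3\varepsilon).$$

The function $F$ is affine for $x_1\le b$ and independent of $x_1$ for $x_1\ge b+\omega$. The minimum $m-3\varepsilon$ of $\Phi$ is attained at $(b,\sigma b+\frac12)$, so $\Phi\in\mathcal F$. Let $t_3\le T$ be the first time at which $\Phi=m-2\varepsilon$. Until then, $\Phi=F$ along the motion.

The particle first moves along the ray directed by $(1,\sigma)$. It reaches $x_1=b$, at the level $m$, at a time $t_1<t_3$ and with $u:=\dot x_1(t_1)>0$. Neither $t_1$ nor $u$ depends on $\omega$. To descend further to the level $m-2\varepsilon$, it needs

$$x_2(t_3)-x_2(t_1)\ge(2\varepsilon-\omega)/\sigma\ge\tfrac18 .\tag{12}$$

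Let $\Gamma(t)=\int_{t_1}^t\gamma$ and $P=\dot x_2-\sigma\theta'\dot z$. The reaction cancels in the equation for $P$:

$$\dot P+\gamma P=\sigma\theta'-\sigma\theta''\dot z^2/\theta' .$$

Together with Proposition 2.1, this provides a constant $K_1>0$, independent of $\omega$, such that on $[t_1,t_3]$

$$\frac d{dt}(e^\Gamma\dot x_1)\ge-K_1e^\Gamma,\qquad\Big|\frac d{dt}(e^\Gamma P)\Big|\le K_1e^\Gamma,\qquad\frac d{dt}(e^\Gamma v)\le e^\Gamma .$$

Take $0<\eta<\min\big(u/(2K_1),1/(8T)\big)$. Let $t_2$ be the first time at which $x_1=b+\omega$ or $\int_{t_1}^te^\Gamma=\eta$. Then $t_2\le t_1+\eta<t_3$, by (12) and $v\le T$. On $[t_1,t_2]$, we have

$$e^\Gamma\dot x_1\ge u/2,\qquad|P|\le\sigma(1+K)T+K_1\eta,\qquad e^\Gamma v\le T+\eta .$$

There are two cases.

- Suppose that $x_1(t_2)=b+\omega$. From then on $\ddot x_1=-\gamma\dot x_1$, so $x_1$ keeps increasing and $\frac12(\dot x_2^2+\dot z^2)+z$ is nonincreasing. At $t_2$ we have $\dot z=-\sigma\theta'\dot x_2$, whence $\dot x_2^2+\dot z^2\le P^2$.
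- Otherwise, $\omega\ge\frac u2\int_{t_1}^{t_2}e^{-\Gamma}\ge\frac u2\,\eta\,e^{-2\Gamma(t_2)}$. Hence $v(t_2)\le(T+\eta)\sqrt{2\omega/(u\eta)}$, and we use the fact that $E$ is nonincreasing.

In both cases $z(t_2)\le\theta(m)+T\eta$. By (11), on $[t_2,t_3]$,

$$\dot x_2^2\le\sigma^2(1+K)^2T^2+4K\varepsilon+o(1),$$

where we let $\omega\to0$ and then $\eta\to0$. Since $x_2$ changes by at most $T\eta$ on $[t_1,t_2]$, (12) yields

$$\tfrac1{64}\le576\,(\varepsilon T^4)^2+8\,\varepsilon T^4 .$$

Hence $\varepsilon T^4\ge1/C$. $\square$

## 4. OPTIMAL EXPONENTIAL DECAY

### 4.1. Known minimal value

When the minimal value is known, exponential decay no longer requires a strong minimum. Feedback then improves at most the constant in the exponent.

**Theorem 4.1.** *Let $T\ge1$.*

(a) **Upper bound:** $\ \mathcal E_{\rm const}(T,\mathcal F_0)\le3\exp(-T^{4/3}/8)$.

(b) **Lower bound:** *for every profile and every feedback friction, there is a $\mathcal C^\infty$ potential $\Phi\in\mathcal F_0$, depending on at most $126\,T^{4/3}$ coordinates, such that*

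$$\Phi(x(t))\ge\tfrac14\exp(-434\,T^{4/3})\qquad\text{for all }t\in[0,T].$$

*Proof of (a).* Let $\gamma=T^{1/3}$ and $\varepsilon=\exp(-T^{4/3}/8)$. Choose a profile with

$$\theta(s)=4\gamma^{-2}\log(s+\varepsilon)\qquad(s\ge0).$$

The surface need not be convex. However, $\theta''/\theta'^2=-\gamma^2/4$ and $v\le1/\gamma$, so (1) gives $\lambda>0$.

Suppose that $\Phi(x(t))>2\varepsilon$ on $[0,T]$. The convexity of $\Phi$ gives

$$\langle\nabla\Psi(x),x-a\rangle\ge\frac4{\gamma^2}\,\frac{\Phi}{\Phi+\varepsilon}\ge\frac2{\gamma^2}.$$

With $y=x-a+\dot x/\gamma$, we obtain

$$\frac\gamma2\,\frac d{dt}|y|^2=-\lambda\Big(\langle\nabla\Psi(x),x-a\rangle+\frac{\dot z}\gamma\Big)\le-\frac\lambda{\gamma^2} .$$

Hence $\int_0^T\lambda\le\gamma^3/2=T/2$. The vertical component of (1) then yields $\gamma(z(T)-z(0))\le-T/2+1/\gamma$, that is,

$$\Phi(x(T))+\varepsilon\le(1+\varepsilon)\,e^{1/4}\,\varepsilon<3\varepsilon .$$

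This is a contradiction. So $\Phi\le2\varepsilon$ at some time in $[0,T]$. Since $E$ is nonincreasing, the height can afterwards increase by at most $1/(2\gamma^2)$. Thus $\Phi+\varepsilon\le3e^{1/8}\varepsilon<4\varepsilon$ at all later times. $\square$

Part (b) is a rescaled form of the following statement.

**Proposition 4.2.** *For every tuning and every $\tau\ge1$, there is an admissible $\mathcal C^\infty$ potential $\Phi$, depending on at most $18\tau$ coordinates, which vanishes at a point of norm at most $18\sqrt\tau$ and satisfies $\Phi(x(t))\ge\frac14e^{-62\tau}$ on $[0,\tau]$.*

*Proof of Proposition 4.2.* At each step, we make the particle travel a unit distance in a new direction. We then reveal a cone whose axis is skew to that direction. The angular momentum about this axis keeps the particle away from it until the particle has braked or enough time has passed.

Let $w=e^{-62\tau}/12$, and let $H_1,H_2,\dots$ be mutually orthogonal three-dimensional subspaces of $H$. Start with

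$$\Phi_0=0,\qquad a_0=0,\qquad s_0=t_0=0,\qquad L_1=1+3w .$$

A completed step $j\ge1$ produces a smooth admissible potential $\Phi_j$, times $s_j\le\min(t_j,\tau)$ and a number $L_{j+1}\in[e^{-62\tau},2]$ with two properties:

- $\Phi_j$ depends only on the projection onto $H_1\oplus\dots\oplus H_j$, and vanishes at a point $a_j$ of this space with $|a_j|\le7\sqrt j$;
- the motion generated by $\Phi_j$ satisfies

$$\Phi_j(x(t))\ge2L_{j+1}-3w\qquad\text{on }[0,t_j].\tag{13}$$

We now describe step $j$, writing $L=L_j$.

**A trial potential.** Choose a unit vector $p\in H_j$ and put

$$\ell(x)=L\big(1-\tfrac14\langle x,p\rangle\big),\qquad\widetilde\Phi=M_w(\Phi_{j-1},\ \ell-3w).$$

For $j\ge2$, (13) and $L>w$ show that $\widetilde\Phi=\Phi_{j-1}$ near the path described up to $t_{j-1}$. So that part of the motion is unchanged. For every $j$, $\widetilde\Phi$ is admissible and vanishes at $a_{j-1}+4p$. The $H_j$-component of its motion has the form $\xi(t)p$, with $\xi=0$ on $[0,t_{j-1}]$.

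If $\xi<2$ on $[0,\tau]$, then $\widetilde\Phi(x(t))\ge L/2-3w\ge\frac14e^{-62\tau}$ on $[0,\tau]$. In this case we stop and take $\Phi=\widetilde\Phi$.

Otherwise, the running maximum $\xi^*(t)=\max_{[0,t]}\xi$ is a Lipschitz function which rises from $1$ to $2$ on a subinterval of $]t_{j-1},\tau]$. The integral of $(1+t-s_{j-1})^{-2}$ over this subinterval is less than $1$. Hence there is an interior point $s_j$ at which the derivative of $\xi^*$ exists and exceeds that function.

At $s_j$ we have $\xi=\xi^*$, since otherwise $\xi^*$ would be locally constant. The derivatives also agree, since $\xi^*-\xi$ is minimal there. With $\delta_j=s_j-s_{j-1}$, we thus have

$$\xi(s_j)=\max_{[0,s_j]}\xi\in[1,2],\qquad u:=\dot\xi(s_j)\ge(1+\delta_j)^{-2}.\tag{14}$$

**Insertion of a cone.** Set

$$v_j=v(s_j),\qquad V=1+v_j,\qquad\alpha=\frac u{24V},\qquad\nu=\sqrt{2+\alpha^2},\qquad\kappa=\frac L{4\nu},\qquad K=4C_\theta V^2 .$$

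Since $u\le V$, we have $\alpha\le\frac1{24}$, $\nu\le\frac32$ and $L/6\le\kappa\le1$. Choose $\eta>0$, and then $\omega>0$, such that

$$4V\eta\le\alpha,\qquad36K\eta\le u,\qquad\omega<\min(w,\ u\eta/36).\tag{15}$$

Take Cartesian coordinates $(X,Y,Z)$ on $H_j$, with a shifted origin, in which the vector $p$ has components $(\alpha,-1,1)/\nu$ and the point $\xi(s_j)p$ has coordinates $(0,Y_0,0)$, where

$$Y_0=\nu\,(4-\xi(s_j))-2\omega\in[2,\tfrac92].$$

In these coordinates, $\ell=\kappa(Y-\alpha X-Z+2\omega)$. Let $\rho=\sqrt{X^2+Y^2}$, and let $\tilde\rho=\omega\chi(\rho/\omega)\ge\rho$, which is smooth and convex. Define

$$B=\kappa\,M_\omega\big(Y-\alpha X-Z+2\omega,\ \tilde\rho\big),\qquad\Phi_j=M_w(\Phi_{j-1},\ B-3w).$$

The point of $H_j$ with coordinates $(0,0,1)$ has norm less than $7$, and $B\le w$ there. Adding it to $a_{j-1}$ gives a zero $a_j$ of $\Phi_j$ with $|a_j|\le7\sqrt j$.

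By (14), up to time $s_j$ the trial motion has coordinates $(-\alpha\sigma,Y_0+\sigma,-\sigma)$ with $\sigma\ge0$. At such points $\ell/\kappa\ge\tilde\rho+2\omega$, so $B=\ell$ near them. Therefore $\Phi_j(0)=1$, and $\Phi_j$ generates the trial motion on $[0,s_j]$.

We now follow the motion generated by $\Phi_j$. Put $\Gamma(t)=\int_{s_j}^t\gamma$, and let $t_j$ be the first time at which $\Gamma=1$ or $t=s_j+V$. On $[s_j,t_j]$ we have $v\le2V$ and $e^\Gamma\le3$. Let $J=Y\dot X-X\dot Y$ be the angular momentum about the axis of the cone.

**Claim 4.3.** *On $[s_j,t_j]$,*

$$e^\Gamma\dot Z\ge u/2,\qquad e^\Gamma J\ge\alpha u/2.\tag{16}$$

*Proof of Claim 4.3.* The $H_j$-component of the reaction is the sum of a multiple of $(X,Y,0)$ and a vector $A\,(\alpha,-1,1)$. Here $A$ is the product of $\lambda\theta'\kappa$ and two partial derivatives of smoothed maxima. So $A\ge-K$, by Proposition 2.1 (iii). Since $\tilde\rho\ge Y$, we also have

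$$A=0\qquad\text{whenever }Z+\alpha X\ge3\omega.\tag{17}$$

The equations of motion give

$$\frac d{dt}(e^\Gamma\dot Z)=e^\Gamma A,\qquad\frac d{dt}(e^\Gamma J)=e^\Gamma A\,(\alpha Y+X).$$

At time $s_j$, we have $\dot Z=u/\nu\ge2u/3$ and $J=\alpha Y_0u/\nu\ge4\alpha u/3$.

On $[s_j,\min(t_j,s_j+\eta)]$, the particle moves by at most $\alpha/2$, so that $0\le\alpha Y+X\le6\alpha$. Hence

$$e^\Gamma\dot Z\ge\tfrac23u-3K\eta,\qquad e^\Gamma J\ge\alpha\big(\tfrac43u-18K\eta\big).$$

By (15), this proves (16) on that interval.

Wherever (16) holds, we have

$$\frac d{dt}(Z+\alpha X)\ge\frac u6-2\alpha V=\frac u{12}.$$

If $t_j>s_j+\eta$, it follows that $Z+\alpha X\ge u\eta/12>3\omega$ at time $s_j+\eta$. As long as $Z+\alpha X>3\omega$, (17) shows that $e^\Gamma\dot Z$ and $e^\Gamma J$ are constant, so that $Z+\alpha X$ keeps increasing. This situation therefore persists until $t_j$. $\square$

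Since $J\le\rho v$, the claim gives $\rho\ge u^2/(288V^2)$ on $[s_j,t_j]$. Hence $B\ge\kappa\rho\ge Lu^2/(1728V^2)$ there. On $[0,s_j]$ we have $B=\ell\ge L/2$. So (13) holds with

$$L_{j+1}=e^{-10}\,\frac{u^2}{V^2}\,L_j\le L_j .$$

It remains to check that $L_{j+1}\ge e^{-62\tau}$ and to bound the number of steps.

**Counting the steps.** Put $v_0=0$. For $1\le i\le j$, we have

$$v_i\le\tfrac12v_{i-1}+2\delta_i .$$

For $i=1$ this follows from (2). For $i\ge2$, there are two possibilities. Either the friction has integral $1$ over $[s_{i-1},t_{i-1}]$, and (2) gives $v_i\le v_{i-1}/e+\delta_i$. Or $\delta_i\ge1+v_{i-1}$, and (2) gives $v_i\le2\delta_i$. As $\sum_{i\le j}\delta_i=s_j\le\tau$, we obtain

$$\sum_{i\le j}v_i\le4\tau .$$

On $[s_{i-1},s_i]$, the particle travels a distance at least $1$ at a speed at most $v_{i-1}+\delta_i$. Thus $1\le(v_{i-1}+\delta_i)\delta_i$, which implies $v_{i-1}+\delta_i\ge1$. Summing gives $j\le5\tau$. Finally, by (14),

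$$\log\frac{L_1}{L_{j+1}}\le\sum_{i\le j}(10+2v_i+4\delta_i)\le62\tau .$$

This completes step $j$.

The construction must therefore stop at a step $j\le5\tau+1\le6\tau$. The resulting potential depends on at most $18\tau$ coordinates and has a zero of norm at most $7\sqrt{6\tau}\le18\sqrt\tau$. $\square$

*Proof of Theorem 4.1 (b).* Put $\tau=18^{2/3}T^{4/3}\le7T^{4/3}$ and $d=18\sqrt\tau$, so that $\tau=T\sqrt d$. The dilation $r(t)\mapsto d\,r(t/\sqrt d)$ preserves the gravity. It transforms the given tuning into another tuning, with profile $d\theta$, and it transforms the motion for $\Phi$ into the motion for $\Phi(\cdot/d)$. Apply Proposition 4.2 to the new tuning, and undo the dilation. $\square$

### 4.2. Strong minimum

We finally determine how far tuning can improve Theorem 3.4 of [5], when the friction is constant as it is there.

**Theorem 4.4.** *There is an absolute constant $C$ such that, for every $T\ge2$,*

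$$C^{-1}\exp(-17\,T^{4/3})\le\mathcal E_{\rm const}(T,\mathcal F_s)\le2\exp(-T^{4/3}/74).$$

*Proof of the upper bound.* Take $\gamma=T^{1/3}$ and $\theta(s)=cs$ with $c=\gamma^2/16$. Since the minimum is strong, $|r-r_*|^2\le E/c+E^2$. So (4) becomes

$$\sigma E(t+\sigma)\le19E(t)/\gamma+\gamma E(t)^2 .$$

Thus a bound $E\le b$ improves to $E\le b/2$ after a time $38/\gamma+2\gamma b$. Starting from $E(0)\le c$, $N$ halvings take a time at most $38N/\gamma+T/4$. This is at most $T$ for $N=\lfloor T^{4/3}/51\rfloor$, and the error is then at most $2^{-N}$.

*Proof of the lower bound.* Let a tuning with constant friction have error at most $\varepsilon\in\,]0,1/100]$ on $\mathcal F_s$. Fix a unit vector $p$ and consider

$$\Phi_m(x)=m+\big|x-\sqrt{1-m}\,p\big|^2\in\mathcal F_s\qquad(0\le m<1).$$

Their motions stay on the line $\mathbf Rp$. Put $D(m)=\theta(1)-\theta(m)$. For $m=0$, the particle reaches the level $\frac14$ by time $T$. On the way to the level $\frac34$, it travels more than $\frac18$ at a speed at most $\sqrt{2D(3/4)}$. Hence

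$$D(\tfrac14)\le\min(T^2,\ T/\gamma),\qquad D(\tfrac34)\ge\frac1{128\,T^2}.\tag{18}$$

*First case: $\gamma\le4T^{1/3}$.* By (18), $\log D$ varies by at most $C\log T$ on $[\frac14,\frac34]$. So there is $m\in[\frac14,\frac34-\varepsilon]$ such that

$$h:=D(m)-D(m+\varepsilon)\le D(m)\log\frac{D(m)}{D(m+\varepsilon)}\le C\varepsilon D(m)\log T .$$

For the potential $\Phi_m$ and $t\ge T$, the particle stays on an arc of height $h$ and of length $l\le2(\sqrt\varepsilon+h)$. From time $T$ until its velocity next vanishes, it dissipates at most $\gamma l\sqrt{2E(T)}$, and its remaining energy is at most $h$. If the velocity never vanishes, the same holds in the limit, because the path has finite length and so $\liminf v=0$.

Thus $E(T)\le h+\gamma l\sqrt{2E(T)}$. Using (18), we get

$$E(T)\le2h+16\gamma^2(\varepsilon+h^2)\le C\varepsilon D(m)\,(1+\gamma^2T^2)\log T .$$

On the other hand, $\dot E\ge-2\gamma E$ gives $E(T)\ge D(m)e^{-2\gamma T}$. Therefore

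$$\varepsilon\ge\frac{e^{-4\gamma T}}{C\log T}\ge C^{-1}\exp(-17\,T^{4/3}).$$

*Second case: $\gamma\ge4T^{1/3}$.* Put $K=2T/\gamma$, so that $\gamma^2>8K$. Let $m$ maximize $\theta(s)-Ks$ on $[\frac14,1]$. By (18), $m\le\frac34$. For the potential $\Phi_m$, put $q=\langle x,p\rangle-\sqrt{1-m}$. The choice of $m$ gives $\zeta\le Kq^2$ along the motion.

Initially $E<2Kq^2$. While this inequality holds, we have $|\dot q|\le2\sqrt K\,|q|$, and hence $q^2\ge\frac14e^{-4\sqrt Kt}$. At a first time of equality we would have $v^2\ge2Kq^2>0$, and so

$$\frac d{dt}(E-2Kq^2)\le-\gamma v^2+4K|q|v\le(\sqrt{8K}-\gamma)\,v^2<0 .$$

This is impossible, so the inequality holds at all times. Consequently $\varepsilon\ge q(T)^2\ge\frac14\exp(-3T^{4/3})$. $\square$

**Further remarks – Open questions.** Our bounds concern physical time and say nothing about the cost of discretizing (MPM). The optimal tunings depend on the horizon. The potentials in the lower bounds depend on the horizon and on the tuning, and those of Theorems 3.1 and 4.1 may have very large Hessians.

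Three questions remain open: the optimal rate on $\mathcal F_s$ for variable friction, the optimal rate on $\mathcal F_0$ with feedback in a fixed finite dimension, and the effect of a uniform bound on $\nabla^2\Phi$.
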